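\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,xcolor}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}

\newcommand{\AAA}{\mathcal A}
\newcommand{\BBB}{\mathcal B}
\newcommand{\E}{\operatorname*{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\bits}{\{\pm1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\samp}{\operatorname{samp}}
\newcommand{\spc}{\operatorname{space}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\IND}{{\rm IND}}
\newcommand{\pointer}[1]{{\small\textcolor{gray}{\% #1}}}

\title{On the Optimality of Subsampling\\ for Data Analysis with Bounded Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

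\begin{document}
\maketitle

\begin{abstract}
We ask when a short summary of a dataset can be more useful than a random sample of the same size. We consider queries that point to $n$ out of $N$ data bits and evaluate an arbitrary partial function on them, where $N/n$ is at least an absolute constant. We show the following.
\begin{enumerate}
\item For every decision problem, and every estimation problem under squared error, random subsampling is an optimal summary up to a constant factor. In particular, the space complexity of every partial Boolean function is $\Theta(N/n)$ times its sample complexity. Earlier theorems of this generality encode each input bit by $\Omega(\log n)$ bits. The statement is false for search problems.
\item For quantum summaries, subsampling in superposition is optimal up to a factor of $O(\log N)$, for all problems, including search problems. The same method extends the space lower bound of Dinur, Stemmer, Woodruff, and Zhou for adaptive data analysis to mechanisms with quantum memory.
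\end{enumerate}
Our main tool replaces pre-sampling. After $s$ bits about a random string have leaked, a random part of the string can be exchanged for a real vector with $O(s)$ expected non-zero entries, in a way that preserves the mean and does not increase the variance of any multilinear function.
\end{abstract}

\section{Introduction}

Sampling lower bounds are usually much easier to prove than space lower bounds. A sampling algorithm sees a few records, whereas a small-space algorithm may store any function of all of them. Lifting theorems in communication complexity close this gap by changing the problem: each input bit is hidden behind a gadget, which forces a short message to behave like a short list of input bits~\cite{GPW,CFKMP}. Pre-sampling plays the same role in cryptography~\cite{Unruh,CDGS}.

Dinur, Stemmer, Woodruff, and Zhou~\cite{DSWZ} brought these ideas to data analysis. They asked whether a mechanism that sees everything and keeps a short summary is stronger than one that only receives samples. They showed that it is not stronger for adaptive data analysis, for a problem in differential privacy, and for functions composed with inner products. In each case the records are keys of $\Omega(\log n)$ bits, from which the relevant information is extracted by hashing. This leaves open whether space and samples are equivalent only because of the encoding. We show that the equivalence holds for raw data, for every decision problem, and up to a constant factor. We now describe the setting.

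\subsection{Classical summaries}

A dataset $x\in\Sigma^N$ is compressed before the query is known. A {\em query} is an injective map $q:[n]\to[N]$. It selects the records $x_q=(x_{q(1)},\dots,x_{q(n)})$ and asks for $f(x_q)$, where $f$ is a fixed function on a set $D\subseteq\Sigma^n$. In this introduction $\Sigma=\bits$.

\begin{definition}
A {\em sketch with space $s$} is a pair $\AAA=(\AAA_1,\AAA_2)$ with finitely many shared coins, where $\AAA_1$ maps $x$ to an $s$-bit summary and $\AAA_2$ maps a summary and a query to an answer. For $f:D\to\{0,1\}$, let $\spc_N(f)$ be the least space of a sketch that outputs $f(x_q)$ with probability at least $2/3$ whenever $x_q\in D$.
\end{definition}

\begin{definition}
A {\em $k$-sample algorithm} on input $z\in\Sigma^n$ receives a uniformly random $k$-subset $K\subseteq[n]$ together with $z_K$. Let $\samp(f)$ be the least $k$ for which such an algorithm outputs $f(z)$ with probability at least $2/3$ for all $z\in D$.
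\end{definition}

The obvious sketch stores a random $O(\samp(f)/n)$ fraction of the records. Several well-known lower bounds say that this is optimal for one particular $f$. The function $f(z)=z_1$ gives the index problem. Approximate majority gives a form of the gap Hamming problem~\cite{Woodruff}. Deciding whether the products $z_1z_2,z_3z_4,\dots$ are all $1$ or all $-1$ gives Boolean hidden matching~\cite{GKKRW}, and longer products give hidden hypermatching~\cite{VY}. Each of these bounds was proved by an argument specific to the function.

\begin{question}\label{q:classical}
Is there any decision problem $f$ for which some sketch is asymptotically smaller than a random subsample?
\end{question}

\subsubsection{Our results for classical summaries}

The answer is no, as soon as a query touches at most a small constant fraction of the data.

\begin{theorem}[informal]\label{thm:intro1}
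There is an absolute constant $C$ such that for every partial Boolean function $f$ on $n$ bits and every $N\ge Cn$,
$$\spc_N(f)=\Theta\left(\frac Nn\cdot\samp(f)\right).$$
More generally, for every real or vector valued $f$, a sketch with space $s$ can be turned into an $O(ns/N)$-sample algorithm with at most twice its mean squared error.\\
\pointer{The formal statements are Theorem~\ref{thm:main} and Corollary~\ref{cor:boolean}.}
\end{theorem}

The theorem is unconditional, and its constants do not depend on $f$, $n$ or $N$. It extends to records of any fixed length. It also shows that privacy costs no space for these decision problems: every sketch can be replaced by one of the same order of size whose answer is $O(s/N)$-differentially private (Corollary~\ref{cor:dp}). This contrasts with the separations known for other kinds of problems~\cite{DSWZ,ELM}.

The restriction on the type of problem is necessary. There is a search problem for which subsampling is worse than the best sketch by a factor of $\Omega(\sqrt n)$ (Lemma~\ref{lem:search}). So the {\em distribution} of a sketch's answer cannot be simulated from $O(ns/N)$ samples, and Theorem~\ref{thm:intro1} cannot be proved by a simulation of the kind used in~\cite{GPW,CFKMP,DSWZ}.

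\subsection{Quantum summaries}

Suppose now that the summary consists of $s$ qubits. Theorem~\ref{thm:intro1} then fails badly: when $N=O(n)$, hidden matching has a quantum sketch with $O(\log N)$ qubits, but needs $\Omega(\sqrt n)$ samples~\cite{GKKRW}. The lower bounds of~\cite{DSWZ} do not apply either, since their proof conditions on the value of the summary.

\begin{question}\label{q:quantum}
Is there a single quantum sketch that is nearly optimal for all problems? Does quantum memory help in adaptive data analysis?
\end{question}

\subsubsection{Our results for quantum summaries}

For $\theta\in(0,1]$, the {\em coherent subsample} of $z\in\bits^n$ at rate $\theta$ is the state
$$\ket{z;\theta}=\bigotimes_{i=1}^n\left(\sqrt{1-\theta}\,\ket{\bot}+\sqrt\theta\,\ket{z_i}\right),$$
where $\ket\bot,\ket{1},\ket{-1}$ are orthonormal. Measuring it gives an ordinary subsample. The state $\ket{x;\theta}$ can be stored approximately in $O(\theta N\log N)$ qubits, and it contains $\ket{x_q;\theta}$ for every $q$.

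\begin{theorem}[informal version of Theorem~\ref{thm:quantum}]
Let $N\ge8n$. Every decision or search problem that is solved by a quantum sketch with space $s$ can be solved, with an arbitrarily small constant loss in success probability, by measuring one coherent subsample at rate $O(s/N)$. This holds even if $\AAA_1$ and $\AAA_2$ share entanglement.
\end{theorem}

When the records are long keys that get hashed, the superposition is destroyed and a quantum summary behaves like a classical list of keys. This answers the second part of Question~\ref{q:quantum}.

\begin{theorem}[informal version of Theorem~\ref{thm:ada}]
Assume that quantum-secure encryption exists. An efficient mechanism that is given a distribution over $\Theta(\lambda)$-bit records, and must later answer $k$ adaptive statistical queries about it, has to store $\Omega(\lambda\sqrt k)$ qubits.
\end{theorem}

This is the bound that~\cite{DSWZ} proved for classical memory.

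\subsection{Our techniques}

We store a random string $X$ and its negation in the dataset. A query can then spell out any $z$, by pointing for each $i$ to either $X_j$ or $-X_j$ for a random $j$. Such a query is a one-time pad encryption of $z$ under a random part of $X$, and the summary is leakage on $X$.

\subsubsection{Our techniques: Sparse surrogates}

Pre-sampling would replace the leaked pad by one that is fixed in $O(s)$ places and uniform elsewhere. Without long keys this is impossible. For example, leaking the majority of $M$ bits gives every bit a bias of about $1/\sqrt M$, and fixing $O(1)$ bits cannot reproduce that.

We instead give up on the pad being Boolean, and match only two moments. A bit of bias $b$ has the same mean and second moment as a number that has magnitude about $1/|b|$ with probability about $b^2$, and is zero otherwise. We feed such numbers to the multilinear extension of $\AAA_2$. Where the pad is zero, the ``ciphertext'' is zero as well, so the plaintext bit does not have to be read. The resulting answer has the wrong distribution, but its squared error is no larger.

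The difficulty is that the leakage makes the bits dependent. We must replace them one at a time, using the bias of each bit given all the other current values. A rare non-zero value can reveal a lot about the remaining bits, which increases their biases and can start a chain reaction. We prevent this by measuring predictability in Hellinger distance, and by designing the replacement to be Lipschitz in that distance. Since most positions of $X$ are not used by the query, they can be erased. The erasures turn the Lipschitz map into a contraction, and so no bit ever becomes more predictable than it was at the start.

\subsubsection{Our techniques: Quantum summaries}

Consider the square root of the summary's density matrix as a function of the pad. The same entropy bound shows that this function has low average Fourier degree. It follows that the view of $\AAA_2$ can be prepared from a superposition over small sets $T$, with phases $\prod_{i\in T}z_i$. After symmetrizing, only the distribution of $|T|$ matters. Measuring an unused half of the pad concentrates $|T|$ in a window of square-root width. A coherent subsample has a wider window, and we show that it can absorb the narrower one.

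\subsection{Additional related work}

The closest results are the one-way lifting theorem of~\cite[Appendix E]{DSWZ} and those of Mande, Sanyal, and Sherif~\cite{MSS}. The latter use inner products of constant length, but for partial functions they cover only deterministic protocols. Their bounded-error result is for total functions, where all relevant variables must be read. Other theorems with constant-size gadgets lift approximate degree~\cite{Sherstov} or adversary bounds~\cite{ABK}. They apply to interactive protocols, but these measures are $O(1)$ for the hidden matching function above. For itemset frequencies, sampling was shown to be an optimal sketch in~\cite{LMTU}.

Ben-David and Blais~\cite{BB} showed that independent noisy queries do not help non-adaptive algorithms for decision problems, using a comparison of product channels~\cite{Sam,PW}. That result is the analogue of our surrogate theorem for bits that stay independent. The search problem in Lemma~\ref{lem:search} is the one introduced in~\cite{GLSS} for the composition question in query complexity.

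We use several known ideas. Replacing coordinates one at a time is Lindeberg's method, as in~\cite{MOO}, and Hellinger distance is a standard tool in information complexity~\cite{BJKS}. Lemma~\ref{lem:restrict} is the chain rule argument behind Han's inequality and entropy sampling (cf.~\cite{NZ,KR}). Low-degree square roots appear in~\cite{LRS}, and reading an adversary's knowledge from the Fourier basis of a purification is the idea of compressed oracles~\cite{Zhandry}. Lemma~\ref{lem:absorb} adapts the use of a wide superposition as a phase reference~\cite{BRS}. Multi-instance extraction against classical leakage was studied further in~\cite{GWZ}.

\subsection{Applications to Communication Complexity}

A sketch is a public-coin one-way protocol, so Theorem~\ref{thm:intro1} is a tight lifting theorem in which Alice's input has only $O(n)$ bits. The method also applies to the index gadget $\IND_m$, in which Bob selects one bit from each of Alice's $n$ blocks of $m$ bits. If a partial Boolean function $f$ has randomized non-adaptive query complexity $k$, we show that $f\circ\IND_m$ has one-way complexity $\Theta(mk)$ for all $m\ge C\log(2n/k)$. We do not know whether a constant $m$ suffices for all $f$ when the pointers are confined to blocks in this way. We also show how classical and quantum lower bounds for hidden matching and its generalizations reduce to counting.

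\subsection{Paper structure}

Section~\ref{sec:surrogates} defines sparse surrogates. Sections~\ref{sec:classical} and~\ref{sec:quantum} prove the optimality of classical and coherent subsampling, and Section~\ref{sec:ada} treats adaptive data analysis. Sparse surrogates are constructed and analyzed in Section~\ref{sec:construction}. Appendix~\ref{app:cc} contains the applications to communication complexity.

\section{Sparse Surrogates}\label{sec:surrogates}

All random variables have finite range, all quantum systems have finite dimension, and information is measured in nats. We write $u\circ v$ for the coordinatewise product, $u^S=\prod_{i\in S}u_i$, and $\|y\|_0$ for the number of non-zero entries of $y$. A {\em $p$-random} set contains each element independently with probability $p$. Recall that every function $\bits^R\to\R^d$ has a unique multilinear extension to $\R^R$.

\begin{definition}\label{def:surrogate}
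Let $X$ be uniform in $\bits^M$, let $W$ be jointly distributed with $X$, and let $R\subseteq[M]$ be a random set independent of $(X,W)$. A random vector $Y\in\R^R$ is a {\em surrogate for $X_R$ given $W$} if for every value of $(W,R)$ and every multilinear $G:\R^R\to\R^d$,
$$\E[G(Y)\mid W,R]=\E[G(X_R)\mid W,R]\quad\text{and}\quad \E\big[\|G(Y)\|^2\mid W,R\big]\le\E\big[\|G(X_R)\|^2\mid W,R\big].$$
\end{definition}

One vector $Y$ has to work for all $G$ at once. The following theorem is proved in Section~\ref{sec:construction}.

\begin{theorem}\label{thm:surrogate}
Let $p_0=1/20000$, and let $R$ be $p$-random with $p\le p_0$. For every $W$ there is a surrogate $Y$ for $X_R$ given $W$ such that $\E\|Y\|_0\le512\,p\cdot I(X;W)$.
\end{theorem}

Both this theorem and our quantum results start from one entropy bound. For classical or quantum side information $W$, let
$$\Delta(R)=\sum_{j\in R}I\big(X_j;W\mid X_{R\setminus\{j\}}\big).$$

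\begin{lemma}\label{lem:restrict}
If $R$ is a uniformly random $r$-subset of $[M]$, then $\E\Delta(R)\le\frac{r}{M-r+1}I(X;W)$. If $R$ is $p$-random with $p\le1/2$, then $\E\Delta(R)\le2p\cdot I(X;W)$.
\end{lemma}

\begin{proof}
For $j\notin S$ we have $I(X_j;W\mid X_S)=\ln2-H(X_j\mid W,X_S)$, which is non-decreasing in $S$ (by strong subadditivity in the quantum case). Take a uniformly random ordering $\sigma$ of $[M]$ and let $a_t=\E_\sigma I(X_{\sigma(t)};W\mid X_{\sigma(1)},\dots,X_{\sigma(t-1)})$. Then $0\le a_1\le\dots\le a_M$, and $\sum_ta_t=I(X;W)$ by the chain rule. Hence $a_r\le I(X;W)/(M-r+1)$, and the first claim follows from $\E\Delta(R)=ra_r$. For the second claim, average over $r=|R|$ using
$$\sum_{r\ge1}\binom Mr\frac{r}{M-r+1}p^r(1-p)^{M-r}=\sum_{r\ge1}\binom M{r-1}p^r(1-p)^{M-r}\le\frac p{1-p},$$
where both sums stop at $r=M$.
\end{proof}

\section{Optimality of Subsampling for Classical Summaries}\label{sec:classical}

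In this section records have $\lambda$ bits, so $\Sigma=\bits^\lambda$. We begin with the easy direction.

\begin{lemma}\label{lem:upper}
For every partial Boolean $f$ and $N\ge n$, there is a sketch for $f$ that stores only the records in $O(1)$ uniformly random sets of size $O(\samp(f)N/n)$.
\end{lemma}

\begin{proof}
Let $k=\samp(f)$; the case $k=0$ is trivial. Use the coins to choose a uniformly random set $S\subseteq[N]$ of size $\min\{N,\lceil24kN/n\rceil\}$, and store $x_S$. Given its size, $q^{-1}(S)$ is a uniformly random subset of $[n]$. By Chebyshev's inequality its size is less than $k$ with probability at most $1/20$. Running the $k$-sample algorithm on a random $k$-subset of it gives error at most $1/3+1/20$. Now take the majority of $O(1)$ repetitions.
\end{proof}

For $f:D\to\R^d$, a sketch has {\em mean squared error $v$} if its answer $a$ satisfies $\E\|a-f(x_q)\|^2\le v$ whenever $x_q\in D$. The definition for sampling algorithms is the same, over all $z\in D$. Our main theorem is the following.

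\begin{theorem}\label{thm:main}
Let $C=48/p_0$, let $N\ge C^\lambda n$, and let $f:D\to\R^d$ with $D\subseteq\Sigma^n$. If $f$ has a sketch with space $s$ and mean squared error $v$, then it has a $k$-sample algorithm with mean squared error $2v$, for some $k\le C^\lambda\cdot ns/N$.
\end{theorem}

\begin{proof}
Let $p=p_0$, $M=\lfloor N/2^\lambda\rfloor$ and $\mu=p^\lambda M$. Since $M\ge N/2^{\lambda+1}$, we have $\mu\ge12n$.

\paragraph{The dataset.} Let $X=(X_1,\dots,X_M)$ be uniform in $\Sigma^M$. Identify $[M]\times\Sigma$ with a subset of $[N]$, place the record $c\circ X_j$ in position $(j,c)$, and fill the other positions with a fixed record. Let $W$ consist of the coins of $\AAA$ and the summary of this dataset. The coins are independent of $X$, so $I(X;W)\le s$.

View $X$ as a string of $\lambda M$ bits. Let $R\subseteq[M]\times[\lambda]$ be $p$-random, and let $Y$ be the surrogate from Theorem~\ref{thm:surrogate}. Let $U$ be the set of $j\in[M]$ all of whose $\lambda$ bits are in $R$. Call $R$ {\em good} if $|U|\ge\mu/2$. By the Chernoff bound, $R$ is good with probability at least $1-e^{-\mu/8}\ge3/4$. When $R$ is good, choose a uniformly random injection $\pi:[n]\to U$ with fresh randomness. For $y\in\R^R$ write $y_\pi=(y_{\pi(1)},\dots,y_{\pi(n)})\in(\R^\lambda)^n$.

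\paragraph{The estimator.} For $c\in\Sigma^n$, let $a(c)$ be the answer of $\AAA_2$ to the query $i\mapsto(\pi(i),c_i)$. The function $a$ is determined by $(W,\pi)$. Extend it multilinearly to $(\R^\lambda)^n$. Our estimate for $f(z)$ is $a(z\circ Y_\pi)$.

Fix $z\in D$. The query given by $c=z\circ X_\pi$ selects exactly the records $z$. This query and the dataset are independent of the coins of $\AAA$, so the accuracy guarantee applies to them. Moreover, $G(y)=a(z\circ y_\pi)-f(z)$ is multilinear for every value of $(W,R,\pi)$. Definition~\ref{def:surrogate} therefore gives
\begin{equation}\label{eq:mse}
\E\left[\mathbf 1_{\rm good}\,\|a(z\circ Y_\pi)-f(z)\|^2\right]\le\E\left[\mathbf 1_{\rm good}\,\|a(z\circ X_\pi)-f(z)\|^2\right]\le v.
\end{equation}

\paragraph{The records that are read.} The estimate depends on $z$ only through the records in $T=\{i:Y_{\pi(i)}\ne0\}$. Each element of $U$ lies in the image of $\pi$ with probability $n/|U|\le2n/\mu$, so
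$$\E\big[\mathbf 1_{\rm good}|T|\big]\le\frac{2n}\mu\,\E\|Y\|_0\le\frac{1024\,pns}\mu.$$
Let $k=\min\{n,\lfloor4096\,pns/\mu\rfloor\}$, and note that $k\le C^\lambda ns/N$. By Markov's inequality, the event $\mathcal E$ that $R$ is good and $|T|\le k$ has probability at least $1/2$. By~\eqref{eq:mse}, the mean squared error conditioned on $\mathcal E$ is at most $2v$.

\paragraph{The sampling algorithm.} Draw $(W,R,\pi,Y)$ conditioned on $\mathcal E$, and let $K$ be a uniformly random $k$-subset of $[n]$ that contains $T$. This distribution does not depend on $z$. Composing $\pi$ with a fixed permutation of $[n]$ preserves both the distribution and the event $\mathcal E$, so $K$ is uniform. Given $K$ and $z_K$, the algorithm draws $(W,R,\pi,Y)$ from its conditional distribution given $K$, and outputs $a(z\circ Y_\pi)$.
\end{proof}

We make no claim about the running time of this algorithm.

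\begin{corollary}\label{cor:boolean}
Fix $\lambda$. For every partial Boolean $f$ and every $N\ge C^\lambda n$, we have $\spc_N(f)=\Theta(\frac Nn\samp(f))$, with constants that depend only on $\lambda$.
\end{corollary}

\begin{proof}
The upper bound is Lemma~\ref{lem:upper}. For the lower bound, reduce the error of the sketch to $1/24$ by $O(1)$ repetitions. Theorem~\ref{thm:main} gives an estimate with mean squared error $1/12$. Rounding it to $\{0,1\}$ errs with probability at most $4/12$.
\end{proof}

\begin{corollary}\label{cor:dp}
In the setting of Corollary~\ref{cor:boolean}, let $s=\spc_N(f)$. Then $f$ has a sketch with space $O(s)$ whose answer to any fixed query is $\eps$-differentially private, for $\eps=O(s/N)$. That is, changing one record changes the probability of each answer by a factor of at most $e^\eps$.
\end{corollary}

\begin{proof}
Take the sketch of Lemma~\ref{lem:upper} with error $1/10$, and flip its answer with probability $1/10$. By Corollary~\ref{cor:boolean}, it has space $O(s)$ and stores each record with probability $O(s/N)$. So one record changes the probability of an answer by $O(s/N)$, while every answer has probability at least $1/10$.
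\end{proof}

Finally, we show that Corollary~\ref{cor:boolean} does not extend to search problems.

\begin{lemma}\label{lem:search}
Let $\lambda=1$ and let $n$ be large. The task of finding $y\in\bits^n$ with $\langle y,z\rangle\ge10\sqrt n$ needs more than $\sqrt n$ samples, but has a sketch with space $O(N/n)$.
\end{lemma}

\begin{proof}
Let $z$ be uniform. After $k\le\sqrt n$ samples, $\langle y,z\rangle$ is at most $\sqrt n$ plus a sum of $n-k$ independent signs, so the algorithm succeeds with probability at most $1/81$.

For the sketch, pad $x$ and split it into groups of an odd size $g$. Let $u=r\circ x$ for shared random signs $r$, and store the majority of $u$ in each group. Let $y_i$ be $r_{q(i)}$ times the majority of the group containing $q(i)$. Then $\E[y_iz_i]=\Omega(1/\sqrt g)$. The groups contribute independently to $\langle y,z\rangle$, and the second moment of each contribution is the number of queried positions in that group. So the variance is at most $n$. For a suitable $g=\Theta(n)$ the mean is at least $12\sqrt n$, and the sketch succeeds with probability at least $3/4$.
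\end{proof}

\section{Optimality of Coherent Subsampling for Quantum Summaries}\label{sec:quantum}

Here $\Sigma=\bits$. In a {\em quantum sketch with space $s$}, the procedures $\AAA_1,\AAA_2$ share a state that does not depend on $x$, and $\AAA_1$ passes $s$ qubits to $\AAA_2$. Let $W$ be the whole system held by $\AAA_2$. For a dataset determined by a random $X$, we have the standard bound $I(X;W)\le2s\ln2\le2s$. A {\em problem} specifies a set of valid answers for each $z\in\bits^n$. Success probabilities are worst case over inputs.

\begin{theorem}\label{thm:quantum}
Let $N\ge8n$ and $\theta\in(0,1]$. The following holds for every problem.
\begin{enumerate}
\item If a quantum sketch with space $s$ succeeds with probability $\gamma$, then some measurement of $\ket{z;\theta}$ succeeds with probability $\gamma-O\big((s/(\theta N))^{1/4}\big)$.
\item If some measurement of $\ket{z;\theta}$ succeeds with probability $\gamma$, then for every $\eta\in(0,1)$ a quantum sketch with space $O(\eta^{-1}\theta N\log N)$ succeeds with probability $\gamma-\sqrt\eta$.
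\end{enumerate}
\end{theorem}

\subsection{Preliminaries on purifications and profiles}

Let $X$ be uniform in $\bits^M$ and fix $R\subseteq[M]$. For $u\in\bits^R$, let $\rho_u$ be the state of $W$ given $X_R=u$. Regard $\psi(u)=\sqrt{\rho_u}$, with the Hilbert--Schmidt norm, as a unit vector on $W$ and a copy $W'$ of it. This vector purifies $\rho_u$. Write $\psi(u)=\sum_{S\subseteq R}u^S\hat\psi(S)$. By Parseval's identity, the numbers $\|\hat\psi(S)\|^2$ form a probability distribution.

\begin{lemma}\label{lem:degree}
$\sum_S|S|\cdot\|\hat\psi(S)\|^2\le\Delta(R)$.
\end{lemma}

\begin{proof}
For any two states we have $\|\sqrt\rho-\sqrt\sigma\|^2=2(1-\Tr\sqrt\rho\sqrt\sigma)\le-2\ln\Tr\sqrt\rho\sqrt\sigma\le D(\rho\|\sigma)$. The last step says that the Petz--R\'enyi divergence of order $1/2$ is at most the relative entropy. Fix $j\in R$, and let $\bar\rho_u$ be the average of $\rho_u$ over $u_j$. The sum $\sum_{S\ni j}\|\hat\psi(S)\|^2$ is the least mean squared distance from $\psi$ to a function that ignores $u_j$. It is therefore at most
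$$\E_u\|\sqrt{\rho_u}-\sqrt{\bar\rho_u}\|^2\le\E_uD(\rho_u\|\bar\rho_u)=I(X_j;W\mid X_{R\setminus\{j\}}).$$
Summing over $j$ proves the lemma.
\end{proof}

\begin{definition}
Let $\mu$ be a distribution on subsets of $[n]$. A family of states indexed by $z\in\bits^n$ has {\em profile} $\mu$ if it is of the form $\sum_Tz^Tv_T$, where the vectors $v_T$ are orthogonal and $\|v_T\|^2=\mu(T)$. We write $\Phi_\mu(z)=\sum_Tz^T\sqrt{\mu(T)}\,\ket T$.
\end{definition}

Let $\beta_a$ be the distribution of an $a$-random subset of $[n]$. Let $\mu*\mu'$ be the distribution of the symmetric difference of independent samples from $\mu$ and $\mu'$. We use four facts.
\begin{enumerate}
\item[(F1)] Families with the same profile can be converted into each other by a channel that does not depend on $z$. Indeed, $v_T\mapsto v'_T$ is an isometry between the spans.
\item[(F2)] The family $\Phi_\mu\otimes\Phi_{\mu'}$ has profile $\mu*\mu'$, because $z^Tz^{T'}=z^{T\triangle T'}$.
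\item[(F3)] The trace distance between $\Phi_\mu(z)$ and $\Phi_{\mu'}(z)$ is at most $\sqrt{2\,d_{\rm TV}(\mu,\mu')}$, because their inner product is $\sum_T\sqrt{\mu(T)\mu'(T)}\ge1-d_{\rm TV}(\mu,\mu')$.
\item[(F4)] The family $\ket{z;\theta}$ has profile $\beta_{\theta/2}$. Indeed, each factor equals $v_0+z_iv_1$, where $v_1=\sqrt\theta(\ket1-\ket{-1})/2$ is orthogonal to $v_0$.
\end{enumerate}
Call $\mu$ {\em symmetric} if $\mu(T)$ depends only on $|T|$.

\begin{lemma}\label{lem:absorb}
Let $\mu$ be symmetric, let $0\le\ell\le\theta n/4$, and let $\delta=\big(\E_{T\sim\mu}\big||T|-\ell\big|+\sqrt\ell\big)/\sqrt{\theta n}$. There is a channel that, for every $z$, maps $\ket{z;\theta}$ to a state within trace distance $O(\sqrt\delta)$ of $\Phi_\mu(z)$.
\end{lemma}

\begin{proof}
Let $a=\ell/n$ and define $b$ by $(1-2a)(1-2b)=1-\theta$. Then $\theta/4\le b\le1/2$ and $\beta_a*\beta_b=\beta_{\theta/2}$. We claim that $d_{\rm TV}(\mu*\beta_b,\beta_a*\beta_b)=O(\delta)$.

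Both distributions are symmetric, so it is enough to compare sizes. Let $Q_k$ be the distribution of $|T\triangle T'|$ for $|T|=k$ and $T'\sim\beta_b$. This is a sum of $n$ independent Bernoulli variables, $k$ with mean $1-b$ and the rest with mean $b$. The sums defining $Q_k$ and $Q_{k+1}$ share $n-1$ terms, of total variance $V\ge(n-1)\theta/8$. A sum of independent Bernoulli variables with variance $V$ is unimodal, and its largest atom is $O(1/\sqrt{1+V})$. The distance between a unimodal distribution and its shift by one equals its largest atom. Hence $d_{\rm TV}(Q_k,Q_{k'})=O(|k-k'|/\sqrt{\theta n})$. Now let $k=|T|$ for $T\sim\mu$, and let $k'\sim{\rm Bin}(n,a)$. Since $\E|k'-\ell|\le\sqrt\ell$, the claim follows.

The channel first converts $\ket{z;\theta}$ to $\Phi_{\beta_{\theta/2}}(z)$, using (F1) and (F4). By the claim and (F3), this state is $O(\sqrt\delta)$-close to $\Phi_{\mu*\beta_b}(z)$. The channel then applies the map from $\Phi_{\mu*\beta_b}$ to $\Phi_\mu\otimes\Phi_{\beta_b}$ given by (F1) and (F2), and discards the second factor.
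\end{proof}

\subsection{The proof of Theorem~\ref{thm:quantum}}

For Item 2, $\AAA_1$ prepares the normalized projection of $\ket{x;\theta}$ onto the basis states with at most $\theta N/\eta$ entries different from $\bot$. This subspace has dimension at most $(2N+1)^{\lfloor\theta N/\eta\rfloor}$. By Markov's inequality the projection loses squared norm at most $\eta$, so it moves the state by at most $\sqrt\eta$ in trace distance. Then $\AAA_2$ measures the positions selected by $q$. We now prove Item 1.

\paragraph{The experiment.} Let $M=\lfloor N/2\rfloor\ge4n$, let $X$ be uniform in $\bits^M$, and use the dataset $(X,-X)$, padded if $N$ is odd. Let $R$ be a uniformly random $2n$-subset of $[M]$, and let $\pi:[2n]\to R$ be a uniformly random bijection. Given $z$, let $\bar z=(z,1,\dots,1)\in\bits^{2n}$ and $c=\bar z\circ X_\pi$. For $i\le n$, the query points to $X_{\pi(i)}$ if $c_i=1$ and to $-X_{\pi(i)}$ otherwise. It selects $z$, so the answer is valid with probability at least $\gamma$. It is enough to prepare the joint state of $(\pi,c_1,\dots,c_n,W)$ approximately.

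\paragraph{Purifying the experiment.} Fix $R$. The string $c$ is uniform and independent of $\pi$. Given $(\pi,c)$, the state of $W$ is $\rho_u$, where $u_\pi=\bar z\circ c$. So the desired state is obtained from
$$\Psi_z=\frac1{2^n\sqrt{(2n)!}}\sum_{\pi,c}\ket\pi\ket c\,\psi(u)=\frac1{\sqrt{(2n)!}}\sum_\pi\sum_{A\subseteq[2n]}z^{A\cap[n]}\,\ket\pi\ket{\chi_A}\,\hat\psi(\pi(A))$$
by measuring $\pi,c_1,\dots,c_n$ and discarding $c_{n+1},\dots,c_{2n}$ and $W'$. Here the vectors $\ket{\chi_A}=2^{-n}\sum_cc^A\ket c$ form the Hadamard basis.

The terms on the right are orthogonal. Their squared norms define a distribution of $A$ that is invariant under permutations of $[2n]$. By Lemmas~\ref{lem:degree} and~\ref{lem:restrict}, averaging also over $R$,
$$t:=\E|A|\le\frac{2n}{M-2n+1}\cdot2s=O(ns/N).$$

\paragraph{Measuring the unused half.} The qubits $c_{n+1},\dots,c_{2n}$ are discarded, so we may first measure $\ell=|A\setminus[n]|$ on them without changing the desired state. The distribution of $\ell$ does not depend on $z$. Given $(R,\ell)$, the states after this measurement form a family whose profile is the conditional distribution of $T=A\cap[n]$. This profile is symmetric.

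Given $|A|$, the difference $|T|-\ell$ is a sum of $|A|$ draws without replacement from $n$ ones and $n$ minus ones. Hence $\E(|T|-\ell)^2\le t$. Also, $\E\ell=t/2$.

\paragraph{The measurement.} Sample $(R,\ell)$, and give up if $\ell>\theta n/4$. This happens with probability at most $2t/(\theta n)$. Otherwise, use Lemma~\ref{lem:absorb} and (F1) to prepare the post-measurement state from $\ket{z;\theta}$, measure $\pi,c_1,\dots,c_n$, and run $\AAA_2$. The parameter in Lemma~\ref{lem:absorb} satisfies $\E\delta\le2\sqrt{t/(\theta n)}$. By Jensen's inequality, the total loss in success probability is $O((t/(\theta n))^{1/4})=O((s/(\theta N))^{1/4})$. \qed

\section{Quantum Space Hardness for Adaptive Data Analysis}\label{sec:ada}

\subsection{Quantum key leakage lemma}

Let $X=(X_1,\dots,X_n)$ consist of $n$ independent uniform keys in $\bits^\lambda$, and let $\lambda'=\lfloor\lambda/20\rfloor$. The public parameter of key $j$ consists of a $\frac12$-random set $R_j\subseteq[\lambda]$ and independent uniformly random subsets $S_{j,1},\dots,S_{j,\lambda'}$ of $R_j$. The hashed key is $K_j=(X_j^{S_{j,1}},\dots,X_j^{S_{j,\lambda'}})$. Let $P$ denote all the public parameters, which are chosen independently of $(X,W)$, and let $K=(K_1,\dots,K_n)$. The next lemma is a quantum version of~\cite[Lemma 6.2]{DSWZ}, with the number of compromised keys bounded in expectation.

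\begin{lemma}\label{lem:leakage}
Let $W$ be quantum side information with $I(X;W)\le2s$, and suppose that $\eps:=3n2^{-\lambda/20}\le1/2$. There is a state on $(P,K,W)$ and a classical set $J\subseteq[n]$ such that:
\begin{enumerate}
\item its marginal on $(P,K,W)$ is within trace distance $\sqrt\eps$ of the real one;
\item given $(P,J)$, the keys $(K_j)_{j\notin J}$ are jointly uniform and independent of $(K_J,W)$;
\item $\E|J|\le200s/\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Together the sets $R_j$ form a $\frac12$-random set $R$ of positions of $X$. Given $R$, draw $A=(A_1,\dots,A_n)$, with $A_j\subseteq R_j$, with probability $\|\hat\psi(A)\|^2$ and independently of the sets $S_{j,i}$. By Lemmas~\ref{lem:degree} and~\ref{lem:restrict}, $\E|A|\le2s$.

Regard subsets of $R_j$ as vectors over $\mathbb F_2$, and let $C_j$ be the span of $S_{j,1},\dots,S_{j,\lambda'}$. Call a set {\em light} if it has fewer than $\lambda/50$ elements. There are at most $2^{0.15\lambda}$ light subsets of $[\lambda]$. Call $(P,A)$ {\em regular} if for every $j$ the sets $S_{j,i}$ are linearly independent, and the coset $A_j+C_j$ contains no light set other than possibly $A_j$. Every non-trivial combination of the $S_{j,i}$ is a uniformly random subset of $R_j$, and $|R_j|\ge\lambda/4$ except with probability $e^{-\lambda/8}$. So $(P,A)$ fails to be regular with probability at most
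$$n\left(e^{-\lambda/8}+2^{\lambda'}\big(1+2^{0.15\lambda}\big)2^{-\lambda/4}\right)\le\eps.$$

Suppose that the $S_{j,i}$ are linearly independent for each $j$, and extend them to a basis of the subsets of $R_j$. This gives a bijection between $u\in\bits^R$ and pairs $(K,K')$, where $K'$ lists the added parities. Under it, $u^A=K^{\alpha(A)}K'^{\alpha'(A)}$, where $(\alpha(A),\alpha'(A))$ are the coordinates of $A$ in the new bases. In particular, $\alpha'(A)$ specifies exactly the cosets $A_j+C_j$. Given $P$, the real state of $(K,W)$ is obtained from
$$2^{-|R|/2}\sum_{K,K'}\ket K\ket{K'}\,\psi(u)=\sum_A\ket{\chi_{\alpha(A)}}\ket{\chi_{\alpha'(A)}}\,\hat\psi(A)$$
by measuring $K$ and discarding $K'$ and $W'$. As before, $\chi$ denotes the Hadamard basis.

Put $P$ in superposition as well, using any purification for the values of $P$ with a linear dependence. Delete these values and all other terms that are not regular, and renormalize. The deleted part is orthogonal to the rest and has squared norm at most $\eps$, so the state moves by at most $\sqrt\eps$. Now measure $P$, and measure $K'$ in the Hadamard basis to learn the cosets. Let $J$ be the set of $j$ whose coset contains no light set. Finally measure $K$, and discard $K'$ and $W'$. This gives Item 1.

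For $j\notin J$, regularity forces $A_j$ to be the unique light set in its coset. So all surviving terms have the same $A_j$, and before it is measured the register $K_j$ is in a fixed Hadamard basis state, in tensor product with everything else. This gives Item 2. For $j\in J$ the set $A_j$ is not light, so $|J|\le50|A|/\lambda$ in every term. Conditioning on regularity at most doubles $\E|A|$, which gives Item 3.
\end{proof}

\subsection{A negative result for mechanisms with quantum memory}

We use the game of~\cite{DSWZ}. An analyst chooses a distribution $\mathcal D$, and $\AAA_1$ compresses its description into $s$ qubits. Then $\AAA_2$, which receives only these qubits, answers $k$ adaptively chosen queries $h$ with values in $\{-1,0,1\}$. The mechanism {\em fails} if some answer differs from $\E_{\mathcal D}h$ by more than $1/10$. We need the following known result.

\begin{theorem}[{\cite[Theorem B.3]{DSWZ}, extending \cite{HU,SU}}]\label{thm:natural}
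There is an efficient analyst $\BBB$ with the following property. Let $t$ be large, and let $\mathcal D$ be uniform on $[n]$ for $n=2000t$. Every mechanism, even an inefficient one, that secretly selects $t$ points of $[n]$ and sees each query only on these points, fails against $\BBB$ within $\Theta(t^2)$ queries with probability more than $3/4$.
\end{theorem}

We assume a perfectly correct symmetric-key encryption scheme $({\rm Enc},{\rm Dec})$ with uniform keys that is {\em quantum secure}. This means that polynomial-time quantum algorithms with quantum advice, making classical queries, have negligible advantage in distinguishing the encryption oracle from one that always encrypts $0$.

\begin{theorem}\label{thm:ada}
Under this assumption there is a constant $c>0$ such that for every large enough $k\le{\rm poly}(\lambda)$ there is a classical polynomial-time analyst with the following property. Its records have $\lambda+O(\log k)$ bits. Every mechanism that stores $s\le c\lambda\sqrt k$ qubits, and whose $\AAA_2$ runs in quantum polynomial time, fails against it with probability at least $2/3$ for all large $\lambda$.
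\end{theorem}

\begin{proof}
We follow the reduction of~\cite{DSWZ}, using Lemma~\ref{lem:leakage} in place of pre-sampling. Choose $t=\Theta(\sqrt k)$ so that $\BBB$ makes at most $k$ queries, and let $n=2000t$. The analyst lets $\mathcal D$ be uniform on $\{(j,X_j)\}_{j\in[n]}$, and then draws $P$. For each query $h$ of $\BBB$, it computes $e_j={\rm Enc}(K_j,h(j))$ for all $j$. It asks the query that, on $(j,x)$, hashes $x$ with the $j$th public parameter and uses the result to decrypt $e_j$. It passes the answer back to $\BBB$. The mean of this query under $\mathcal D$ equals the mean of $h$ on $[n]$.

The failure event is thus the output of a polynomial-time quantum algorithm on $(P,K,W)$. Replacing this input by the state of Lemma~\ref{lem:leakage} changes its probability negligibly. Next, encrypt $0$ instead of $h(j)$ for all $j\notin J$, while still comparing answers to the mean of $h$. By Item 2 and a hybrid argument over these keys, with $(P,J,K_J,W)$ as advice, the change is again negligible.

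In the resulting game, $\BBB$ faces a mechanism that selects $J$ and sees each query only on $J$. An inefficient classical mechanism can reproduce its behavior. For small enough $c$, Item 3 gives $\Pr[|J|>t]\le1/20$. By Theorem~\ref{thm:natural}, the failure probability in this game is at least $3/4-1/20>2/3$.
\end{proof}

\section{Construction of Sparse Surrogates}\label{sec:construction}

We now prove Theorem~\ref{thm:surrogate}. For a distribution $Q$, let $\sqrt Q$ be the unit vector of square roots of its probabilities. Let $B_b$ be the distribution on $\bits$ with mean $b$, and let $L=10^4$, so that $p_0=1/(2L)$.

\subsection{Replacing a single bit}

\begin{lemma}\label{lem:onebit}
There are finitely supported distributions $P_b$ on $\R$, for $b\in[-1,1]$, such that:
\begin{enumerate}
\item $P_b$ has mean $b$ and second moment at most $1$;
\item $P_b(\R\setminus\{0\})\le64b^2$;
\item $\|\sqrt{P_b}-\sqrt{P_{b'}}\|^2\le L\,\|\sqrt{B_b}-\sqrt{B_{b'}}\|^2$ for all $b,b'$.
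\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_0$ be the point mass at $0$. For $b\ne0$, let $t=\max\{0,\log_2(1/|b|)-2\}$. For integers $\ell\ge0$, let $w_\ell=\cos(\frac\pi2(t-\ell))$ if $|t-\ell|<1$, and $w_\ell=0$ otherwise. Then $\sum_\ell w_\ell^2=1$, and
\begin{equation}\label{eq:scales}
w_\ell\ne0\ \Rightarrow\ 2^{-\ell}<8|b|,\qquad\qquad w_\ell\ne0\text{ and }\ell\ge1\ \Rightarrow\ 2^\ell|b|<\tfrac12.
\end{equation}
Define
$$P_b(\pm2^\ell)=w_\ell^2\,4^{-\ell}\cdot\frac{1\pm2^\ell b}2,\qquad P_b(0)=\sum_\ell w_\ell^2(1-4^{-\ell}).$$
By~\eqref{eq:scales} this is a probability distribution. Its mean is $\sum_\ell w_\ell^2b=b$ and its second moment is $\sum_\ell w_\ell^2=1$. Its mass outside $0$ is $\sum_\ell w_\ell^24^{-\ell}\le64b^2$. This proves Items 1 and 2.

For Item 3, write $b=\sin\varphi$ with $|\varphi|\le\pi/2$. Let $v$ be the vector with entries
$$v_{\ell,\pm}=w_\ell\cdot2^{-\ell}\sqrt{(1\pm2^\ell b)/2},$$
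and let $u=\sqrt{P_b(0)}$, so that $\sqrt{P_b}=(u,v)$. This curve is continuous in $\varphi$, also at $0$ because $\|v\|\le8|b|$, and it is piecewise smooth away from $0$. We bound its derivative in $\varphi$, denoted by a dot. First,
$$\|\dot w\|=\frac\pi2|\dot t|\le\frac{\pi}{2|b|\ln2}\le\frac{2.3}{|b|}.$$
By~\eqref{eq:scales}, differentiating the factors $w_\ell$ contributes a vector of norm at most $8|b|\cdot\|\dot w\|\le19$ to $\dot v$. The factor $2^{-\ell}\sqrt{(1\pm2^\ell b)/2}$ has derivative at most $1/2$ in absolute value wherever $w_\ell\ne0$. For $\ell\ge1$ this follows from~\eqref{eq:scales}, and for $\ell=0$ the factor equals $\sin(\pi/4\pm\varphi/2)$. Differentiating these factors contributes norm at most $1$. So $\|\dot v\|\le20$.

If $|b|\ge1/16$, we use that $u$ is the norm of $(w_\ell\sqrt{1-4^{-\ell}})_\ell$ to get $|\dot u|\le\|\dot w\|\le37$. If $|b|\le1/16$, we use $u=\sqrt{1-\|v\|^2}$ and $\|v\|\le1/2$ to get $|\dot u|\le\|\dot v\|\le20$. Hence $\|\sqrt{P_b}-\sqrt{P_{b'}}\|\le43|\varphi-\varphi'|$. On the other hand,
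$$\|\sqrt{B_b}-\sqrt{B_{b'}}\|=2\sin\frac{|\varphi-\varphi'|}4\ge\frac{\sqrt2}\pi|\varphi-\varphi'|.$$
Item 3 follows since $43\pi/\sqrt2<100$.
\end{proof}

Let $\tilde P_b$ output an erasure symbol $\bot$ with probability $1-1/L$, and a sample from $P_b$ otherwise. Then $\|\sqrt{\tilde P_b}-\sqrt{\tilde P_{b'}}\|^2=\frac1L\|\sqrt{P_b}-\sqrt{P_{b'}}\|^2$. Since all these vectors have unit length, Item 3 gives
\begin{equation}\label{eq:contract}
\Big\langle\sqrt{\tilde P_b},\sqrt{\tilde P_{b'}}\Big\rangle\ge\Big\langle\sqrt{B_b},\sqrt{B_{b'}}\Big\rangle\qquad\text{for all }b,b'.
\end{equation}

\subsection{The proof of Theorem~\ref{thm:surrogate}}

\paragraph{Construction.} We choose $R$ in two stages. First choose an $Lp$-random set $R'$, and note that $Lp\le1/2$. Then toss independent coins $\kappa_i\in\{0,1\}$ with mean $1/L$, and let $R=\{i\in R':\kappa_i=1\}$.

Condition on $R'$, rename its elements $1,\dots,r$, and ignore the other bits of $X$. For $i=1,\dots,r$ in turn, let
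$$V_i=(W,Y_1,\dots,Y_{i-1},X_{i+1},\dots,X_r),\qquad b_i=\E[X_i\mid V_i].$$
Set $Y_i=\bot$ if $\kappa_i=0$, and otherwise draw $Y_i$ from $P_{b_i}$ with fresh randomness. Thus, given $V_i$, the bit $X_i$ has distribution $B_{b_i}$ and its replacement $Y_i$ has distribution $\tilde P_{b_i}$. The output is $Y=(Y_i)_{i\in R}$.

\paragraph{The output is a surrogate.} Condition also on $W$ and $\kappa$, and let $G$ be multilinear. Consider the hybrids
$$H_i=G\big((Y_j)_{j\in R,\,j\le i},\ (X_j)_{j\in R,\,j>i}\big),$$
so that $H_0=G(X_R)$ and $H_r=G(Y)$. If $i\notin R$ then $H_i=H_{i-1}$. If $i\in R$, then by multilinearity $H_{i-1}=g_0+X_ig_1$ and $H_i=g_0+Y_ig_1$, for vectors $g_0,g_1$ determined by $(V_i,\kappa)$.

The coins $\kappa_1,\dots,\kappa_{i-1}$ are determined by $V_i$, and the remaining coins are independent of $(X_i,V_i)$. So given $(V_i,\kappa)$, the bit $X_i$ still has mean $b_i$, and $Y_i$ has distribution $P_{b_i}$. These two variables have the same mean, and the second moment of $Y_i$ is at most $1=X_i^2$. Since
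$$\|g_0+yg_1\|^2=\|g_0\|^2+2y\langle g_0,g_1\rangle+y^2\|g_1\|^2,$$
we get $\E H_i=\E H_{i-1}$ and $\E\|H_i\|^2\le\E\|H_{i-1}\|^2$. Chaining over $i$, and averaging over $R'$ given $R$, yields Definition~\ref{def:surrogate}.

\paragraph{No bit becomes more predictable.} For a random sign $Z$ and a random variable $V$, define
$$h(Z\mid V)=1-2\sum_v\sqrt{\Pr[Z=1,V=v]\Pr[Z=-1,V=v]}.$$
With $b=\E[Z\mid V]$, this equals $\E[1-\sqrt{1-b^2}]$. Therefore
\begin{equation}\label{eq:hb}
\tfrac12\E b^2\le h(Z\mid V)\le\E b^2.
\end{equation}
We now condition only on $R'$. Fix $i<j$, and write $V_i=(X_j,U)$, where $U$ contains all the other entries of $V_i$. We claim that
\begin{equation}\label{eq:mono}
h(X_j\mid U,Y_i)\le h(X_j\mid U,X_i).
\end{equation}
Let $m_\pm(u)=\Pr[X_j=\pm1,U=u]$, and let $b_\pm(u)$ be the value of $b_i$ on this event (arbitrary if the event has probability zero). Then
\begin{align*}
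1-h(X_j\mid U,X_i)&=2\sum_u\sqrt{m_+(u)m_-(u)}\,\Big\langle\sqrt{B_{b_+(u)}},\sqrt{B_{b_-(u)}}\Big\rangle,\\
1-h(X_j\mid U,Y_i)&=2\sum_u\sqrt{m_+(u)m_-(u)}\,\Big\langle\sqrt{\tilde P_{b_+(u)}},\sqrt{\tilde P_{b_-(u)}}\Big\rangle,
\end{align*}
and~\eqref{eq:mono} follows from~\eqref{eq:contract}. Applying~\eqref{eq:mono} for $i=j-1,\dots,1$ gives
$$h(X_j\mid V_j)\le h(X_j\mid W,X_{R'\setminus\{j\}}).$$

\paragraph{The output is sparse.} By Pinsker's inequality, a sign with mean $b$ has entropy at most $\ln2-b^2/2$. Together with~\eqref{eq:hb}, this gives
$$h(X_j\mid W,X_{R'\setminus\{j\}})\le2\big(\ln2-H(X_j\mid W,X_{R'\setminus\{j\}})\big)=2I(X_j;W\mid X_{R'\setminus\{j\}}).$$
Using Item 2 of Lemma~\ref{lem:onebit} and~\eqref{eq:hb} again,
$$\Pr[Y_j\notin\{0,\bot\}]\le\frac{64}L\E b_j^2\le\frac{128}Lh(X_j\mid V_j)\le\frac{256}LI(X_j;W\mid X_{R'\setminus\{j\}}).$$
Finally, sum over $j$ and average over $R'$. By Lemma~\ref{lem:restrict},
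$$\E\|Y\|_0\le\frac{256}L\E\Delta(R')\le\frac{256}L\cdot2Lp\cdot I(X;W)=512\,p\cdot I(X;W).$$
This completes the proof. \qed

\appendix

\section{Application to Communication Complexity}\label{app:cc}

\subsection{The index gadget}

In the problem $f\circ\IND_m$, Alice holds $n$ blocks of $m$ bits, Bob holds a pointer into each block, and Bob must evaluate $f$ on the selected bits. A non-adaptive query algorithm may choose the distribution of the set of coordinates that it reads.

\begin{theorem}
There is an absolute constant $C'$ such that the following holds. Let $f$ be a partial Boolean function on $n$ bits with randomized non-adaptive query complexity $k\ge1$, and let $m\ge C'\log_2(2n/k)$. Then the public-coin one-way communication complexity of $f\circ\IND_m$ is $\Theta(mk)$.
\end{theorem}

\begin{proof}
For the upper bound, Alice sends the $k$ queried blocks. For the lower bound, take a protocol with $s$ bits and error $1/24$. Let $m'=\lfloor m/2\rfloor-1$. Let Alice's $i$th block be $(X_i,-X_i,1,-1)$, padded if $m$ is odd, for independent uniform $X_i\in\bits^{m'}$. Let $W$ consist of the coins and the message, let $R\subseteq[n]\times[m']$ be $p_0$-random, and let $Y$ be the surrogate from Theorem~\ref{thm:surrogate}.

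Call block $i$ good if it contains at least $p_0m'/2$ elements of $R$, and in that case let $\pi(i)$ be a uniformly random one of them. Given a sign $c_i$ for each good block, Bob points to $X_{\pi(i)}$ or $-X_{\pi(i)}$ according to $c_i$. In every other block he points to the constant $z_i$. With $c_i=z_iX_{\pi(i)}$ the selected string is $z$. As in~\eqref{eq:mse}, the multilinear extension of Bob's output at $c_i=z_iY_{\pi(i)}$ estimates $f(z)$ with mean squared error $1/24$.

This estimate reads $z_i$ only if block $i$ is not good or $Y_{\pi(i)}\ne0$. The set of such $i$ does not depend on $z$, and its expected size is at most
$$\tau=ne^{-p_0m'/8}+\frac2{p_0m'}\cdot512\,p_0s.$$
Condition on the set having size at most $2\tau$, which at most doubles the mean squared error, and round the estimate. The error is at most $1/3$, so $k\le2\tau$. For large enough $C'$ the first term of $\tau$ is at most $k/4$, and hence $s\ge km'/4096$.
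\end{proof}

The lower bound applies to every gadget that contains $\IND_m$ as a subfunction, such as the inner product on $m$ bits.

\subsection{Hidden matching and its generalizations}

Fix a non-constant $g:\bits^t\to\{0,1\}$ of sign degree $d$. That is, $d$ is the least degree of a polynomial that is positive on $g^{-1}(1)$ and negative on $g^{-1}(0)$. Split $z\in\bits^n$ into $n/t$ blocks, and let $f(z)=b$ if $g$ equals $b$ on every block. Sketching $f$ is a special case of the Boolean hidden partition problem of Doriguello and Montanaro~\cite{DM}, who conjectured that its complexity is governed by $d$. This family is the subject of recent work of Bun et al.~\cite{BDKV}, and we claim no priority for the next two bounds. We include them to show how our theorems are used.

\begin{corollary}
For $N\ge Cn$, classical sketches for $f$ need $\Omega(Nn^{-1/d})$ bits, and quantum sketches need $\Omega(Nn^{-1/\lceil d/2\rceil})$ qubits. The constants depend only on $t$.
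\end{corollary}

\begin{proof}
No polynomial of degree less than $d$ separates $g^{-1}(0)$ from $g^{-1}(1)$. By the separating hyperplane theorem, there are distributions on these two sets that agree on all monomials of degree less than $d$. Draw all blocks independently from one of the two distributions.

A sample of size $k$ has the same distribution in both cases unless it contains $d$ coordinates of one block. This has probability $O(n(k/n)^d)$. So $\samp(f)=\Omega(n^{1-1/d})$, and Corollary~\ref{cor:boolean} gives the classical bound.

For the quantum bound, let $r=\lceil d/2\rceil$. By Theorem~\ref{thm:quantum} and (F4), either $s=\Omega(N)$, or some measurement of $\Phi_{\beta_{\theta/2}}(z)$ with $\theta=O(s/N)$ succeeds with probability $0.6$. Project this state onto the sets $T$ that have fewer than $r$ elements in each block. The projection loses squared norm $O(n\theta^r)$. The entries of the projected density matrix are multiples of monomials $z^{T\triangle T'}$, which have degree at most $2r-2<d$ in each block. So the averaged projected states are equal in the two cases, and we must have $n\theta^r=\Omega(1)$.
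\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ABK} A.~Anshu, S.~Ben-David, S.~Kundu. On query-to-communication lifting for adversary bounds. arXiv:2012.03415.
\bibitem{BJKS} Z.~Bar-Yossef, T.~S.~Jayram, R.~Kumar, D.~Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.
\bibitem{BRS} S.~Bartlett, T.~Rudolph, R.~Spekkens. Reference frames, superselection rules, and quantum information. Rev.\ Mod.\ Phys., 2007.
\bibitem{BB} S.~Ben-David, E.~Blais. A tight composition theorem for the randomized query complexity of partial functions. FOCS 2020.
\bibitem{BDKV} M.~Bun, J.~F.~Doriguello, J.~Kallaugher, N.~Voronova. Characterizing quantum advantage for generalizations of the Boolean hidden matching problem. arXiv:2610.06789.
\bibitem{CFKMP} A.~Chattopadhyay, Y.~Filmus, S.~Koroth, O.~Meir, T.~Pitassi. Query-to-communication lifting using low-discrepancy gadgets. arXiv:1904.13056.
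\bibitem{CDGS} S.~Coretti, Y.~Dodis, S.~Guo, J.~Steinberger. Random oracles and non-uniformity. EUROCRYPT 2018.
\bibitem{DSWZ} I.~Dinur, U.~Stemmer, D.~P.~Woodruff, S.~Zhou. On differential privacy and adaptive data analysis with bounded space. EUROCRYPT 2023. arXiv:2302.05707.
\bibitem{DM} J.~F.~Doriguello, A.~Montanaro. Exponential quantum communication reductions from generalizations of the Boolean hidden matching problem. TQC 2020.
\bibitem{ELM} A.~Epasto, X.~Lyu, P.~Manurangsi. Keeping a secret requires a good memory: Space lower-bounds for private algorithms. arXiv:2602.12209.
\bibitem{GKKRW} D.~Gavinsky, J.~Kempe, I.~Kerenidis, R.~Raz, R.~de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. STOC 2007.
\bibitem{GLSS} D.~Gavinsky, T.~Lee, M.~Santha, S.~Sanyal. A composition theorem for randomized query complexity via max-conflict complexity. ICALP 2019.
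\bibitem{GPW} M.~G\"o\"os, T.~Pitassi, T.~Watson. Query-to-communication lifting for BPP. FOCS 2017.
\bibitem{GWZ} J.~Guan, D.~Wichs, M.~Zhandry. Multi-instance randomness extraction and security against bounded-storage mass surveillance. TCC 2023.
\bibitem{HU} M.~Hardt, J.~Ullman. Preventing false discovery in interactive data analysis is hard. FOCS 2014.
\bibitem{KR} R.~K\"onig, R.~Renner. Sampling of min-entropy relative to quantum knowledge. IEEE Trans.\ Inf.\ Theory, 2011.
\bibitem{LRS} J.~R.~Lee, P.~Raghavendra, D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. STOC 2015.
\bibitem{LMTU} E.~Liberty, M.~Mitzenmacher, J.~Thaler, J.~Ullman. Space lower bounds for itemset frequency sketches. PODS 2016.
\bibitem{MSS} N.~S.~Mande, S.~Sanyal, S.~Sherif. One-way communication complexity and non-adaptive decision trees. arXiv:2105.01963.
\bibitem{MOO} E.~Mossel, R.~O'Donnell, K.~Oleszkiewicz. Noise stability of functions with low influences: Invariance and optimality. Ann.\ Math., 2010.
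\bibitem{NZ} N.~Nisan, D.~Zuckerman. Randomness is linear in space. JCSS, 1996.
\bibitem{PW} Y.~Polyanskiy, Y.~Wu. Strong data-processing inequalities for channels and Bayesian networks. In Convexity and Concentration, 2017.
\bibitem{Sam} A.~Samorodnitsky. On the entropy of a noisy function. IEEE Trans.\ Inf.\ Theory, 2016.
\bibitem{Sherstov} A.~A.~Sherstov. The pattern matrix method. SIAM J.\ Comput., 2011.
\bibitem{SU} T.~Steinke, J.~Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT 2015.
\bibitem{Unruh} D.~Unruh. Random oracles and auxiliary input. CRYPTO 2007.
\bibitem{VY} E.~Verbin, W.~Yu. The streaming complexity of cycle counting, sorting by reversals, and other problems. SODA 2011.
\bibitem{Woodruff} D.~P.~Woodruff. Optimal space lower bounds for all frequency moments. SODA 2004.
\bibitem{Zhandry} M.~Zhandry. How to record quantum queries, and applications to quantum indifferentiability. CRYPTO 2019.
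\end{thebibliography}

\end{document}
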